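# On Quantized Consensus by Means of Gossip Algorithm: A Short Proof of the Convergence-Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns randomized gossip averaging over a connected graph, where the agents store real numbers and transmit them rounded to the nearest integer. For every step size $\varepsilon\in(0,1/2]$, Lavaei and Murray bounded the worst-case expected convergence time from above and below in terms of the principal submatrices of the weighted Laplacian. A short, self-contained proof of these bounds is given here, with slightly better constants. After a change of variables, an update leaves one part of each value in place and exchanges the other parts. The triangle inequality then shows that a Lyapunov function never increases, and its equality case shows that the function must decrease by the time a random walk reaches a prescribed vertex. No earlier convergence result is used.

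## I. INTRODUCTION

Gossip algorithms compute the average of the numbers held by a group of agents through repeated exchanges between random pairs of neighbors [1]. Digital links and finite memories have motivated several quantized variants. The work [2] treats integer-valued states, and bounds the convergence time by multiplying the number of useful updates by the waiting time for one of them. This waiting time is studied in [3], [4], [5] through the meeting times of random walks. Principal submatrices of the Laplacian appear in the analysis of binary interval consensus in [6].

In the algorithm of [7], [8], the states are real and only the messages are quantized. Its almost sure convergence is proved there for the step size $\varepsilon=1/2$. Lavaei and Murray extended this to all $\varepsilon\in(0,1/2]$ in [9] (see also the journal version [11]). The main result of their paper [10] states that, for the uniform quantizer, the worst-case expected convergence time $t_c(\varepsilon)$ over initial values in $[x_{\min},x_{\max}]$ satisfies

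$$\Phi\le t_c(\varepsilon)\le \frac{\nu(x_{\max}-x_{\min}+2)\,\Phi}{\varepsilon},\tag{1}$$

where $\nu$ is the number of agents and $\Phi$ depends only on the weighted graph. The proof in [10] relies on the convergence analysis of [9]. It then uses two coupling lemmas, two propositions and a corollary to reduce every state to an extremal one.

The present paper proves (1) under the same hypotheses, with $1$ in place of $2$. Neither the reduction nor the analysis of [9] is needed, since two short lemmas treat all states directly. The Laplacian formulas of [10] are also recovered. The comparison made here is with the preprint of [10], whose numbering is followed; the proofs in [11] were not consulted.

Several ingredients are borrowed. The Lyapunov function, and its use at two thresholds, come from [9], [10]. For $\varepsilon=1/2$, the work [8] encodes a value $x$ by $\lfloor 2x\rfloor$ and writes the update as

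$$(h,k)\mapsto\big(\lfloor h/2\rfloor+\lceil k/2\rceil,\ \lfloor k/2\rfloor+\lceil h/2\rceil\big),$$

which is the closest precedent for identity (7) below. The random walk is a single particle of the interchange process [12], and its first-step equation already occurs in [10]. The contribution of this paper is to center the encoding at a threshold so that, for every $\varepsilon\le 1/2$, the retained and exchanged parts never have opposite signs. One triangle inequality then gives both the monotonicity and the waiting time.

Section II describes the model, and Section III contains the proofs. A small example is worked out in Section IV, and Section V concludes the paper.

## II. PROBLEM FORMULATION AND PRELIMINARIES

Let $\mathcal G$ be a connected graph on the vertices $1,\dots,\nu$, where $\nu\ge2$. Each edge $\{i,j\}$ has a probability $p_{ij}=p_{ji}>0$, and these probabilities sum to one over the edges. Set $p_{ij}=0$ for all other pairs. The weighted Laplacian $P$ has off-diagonal entries $-p_{ij}$ and zero row sums. Deleting its $j$th row and column gives the matrix $P_{\sim j}$.

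Throughout the paper, $\varepsilon\in(0,1/2]$, and $q(x)=\lceil x-1/2\rceil$ is the uniform quantizer. An element of $\mathbb Z+1/2$ is called a *threshold*.

*Algorithm 1 ([7]):* Start from $\mathbf x[0]\in\mathbb R^\nu$. At each time, draw an edge $\{i,j\}$ with probability $p_{ij}$, independently of the past, and set

$$\begin{aligned}x_i[k+1]&=x_i[k]+\varepsilon\big(q(x_j[k])-q(x_i[k])\big),\\ x_j[k+1]&=x_j[k]+\varepsilon\big(q(x_i[k])-q(x_j[k])\big).\end{aligned}\tag{2}$$

The remaining values are left unchanged.

The average $x_{ave}$ of the values is preserved by (2). Let $\eta_1$ and $\eta_2=\eta_1+1$ be the thresholds for which $\eta_1<x_{ave}\le\eta_2$.

*Definition 1:* Put $\mathcal S_o=(\eta_1,\eta_2]^\nu$ and $\mathcal S_o(\eta)=(\eta-\varepsilon,\eta+\varepsilon]^\nu$. A state is *steady* if it lies in $\mathcal S_o$, $\mathcal S_o(\eta_1)$ or $\mathcal S_o(\eta_2)$. Denote by $k_1$ the first time at which $\mathbf x[k]$ is steady.

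Each of these three sets is invariant. The states in $\mathcal S_o$ are fixed by (2), and Lemma 1 below covers the other two sets. Thus, from time $k_1$ on, the state remains in one of them.

*Definition 2:* Let $[x_{\min},x_{\max}]^\nu$ be a box containing a non-steady state, as every box with integer endpoints $x_{\min}<x_{\max}$ does. Define $t_c(\varepsilon)$ to be the supremum of $\mathbb E\{k_1\}$ over the non-steady initial states in this box.

*Definition 3:* Place a token on vertex $i$ at time $0$, and move it across the drawn edge whenever that edge is incident to it. Let $T_{ij}$ be the first time at which the token is on vertex $j$, and define

$$\Phi:=\max_{i\ne j}\mathbb E\{T_{ij}\}.\tag{3}$$

The token is a finite Markov chain with transition matrix $I-P$. It is irreducible because $\mathcal G$ is connected, so $\Phi<\infty$. Remark 1 checks that these definitions agree with those of [10].

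## III. CONVERGENCE TIME

Fix a threshold $\eta$. Its two *sides* are $\{x>\eta\}$ and $\{x\le\eta\}$. A value is *far* from $\eta$ if it lies outside $(\eta-\varepsilon,\eta+\varepsilon]$. The same words are applied to the vertex holding the value. For a real $x$, define

$$w=\Big\lceil\frac{x-\eta}{\varepsilon}\Big\rceil-\frac12,\qquad s=\lceil x-\eta\rceil-\frac12=q(x)-\eta,\qquad r=w-s.\tag{4}$$

Both $w$ and $s$ belong to $\mathbb Z+1/2$. They are positive if $x>\eta$ and negative otherwise. Moreover, $x$ is far if and only if $|w|\ge3/2$.

Put $n=\lceil x-\eta\rceil$, and recall that $1/\varepsilon\ge2$. If $n\ge1$, then $(x-\eta)/\varepsilon>2(n-1)$, so $w\ge2s-1/2$. If $n\le0$, then $(x-\eta)/\varepsilon\le2n$, so $w\le2s+1/2$. In both cases $|w|\ge 2|s|-1/2\ge|s|$. Hence

$$|w|=|r|+|s|,\qquad\text{and if $x$ is far, $r$ is a nonzero integer with the sign of $w$.}\tag{5}$$

Indeed, $r=0$ would give $|w|\ge2|w|-1/2$, that is, $|w|=1/2$.

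Write $w_i,s_i,r_i$ for the numbers (4) associated with $x_i$, and let

$$V_\eta(\mathbf x):=\sum_{i=1}^\nu\Big(|w_i|-\frac12\Big).\tag{6}$$

This is a nonnegative integer, and it vanishes exactly on $\mathcal S_o(\eta)$.

*Lemma 1:* No update increases $V_\eta$. If an update along $\{i,j\}$ leaves $V_\eta$ unchanged, then:

i) each of $i,j$ ends on the side of $\eta$ previously occupied by the other;

ii) every far vertex remains far and stays on its own side.

*Proof:* The update adds $\varepsilon(s_j-s_i)$ to $x_i$, and $s_j-s_i$ is an integer. Therefore, with primes marking the new values,

$$w_i'=r_i+s_j,\qquad w_j'=r_j+s_i.\tag{7}$$

By the triangle inequality and (5),

$$|w_i'|+|w_j'|\le|r_i|+|s_j|+|r_j|+|s_i|=|w_i|+|w_j|,$$

so $V_\eta$ does not increase. Equality requires $r_is_j\ge0$ and $r_js_i\ge0$. In that case $w_i'$ has the sign of $s_j$ and $w_j'$ has the sign of $s_i$, which is (i).

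If in addition $i$ is far, then (5) shows that $w_i'$ has the sign of $w_i$ and that $|w_i'|=|r_i|+|s_j|\ge3/2$. The same argument applies to $j$, and no other vertex changes. This gives (ii). ■

From now on, let $V:=V_{\eta_1}+V_{\eta_2}$.

*Lemma 2:* For every non-steady state $\mathbf x[0]$, there are vertices $i\ne j$, depending only on $\mathbf x[0]$, such that almost surely

$$V(\mathbf x[T_{ij}])\le V(\mathbf x[0])-1.$$

*Proof:* Since $\mathbf x[0]\notin\mathcal S_o$, some value is at most $\eta_1$ or exceeds $\eta_2$. As $\eta_1<x_{ave}\le\eta_2$, it follows that some $\eta\in\{\eta_1,\eta_2\}$ has values on both of its sides. Since $\mathbf x[0]\notin\mathcal S_o(\eta)$, some vertex $j$ is far from $\eta$. Choose $i$ on the side opposite to $j$.

Suppose that $V_\eta$ is constant up to time $T_{ij}$. By Lemma 1(i), the vertex holding the token is always on the initial side of $i$. By Lemma 1(ii), vertex $j$ is always on the other side. At time $T_{ij}$ these two vertices coincide, which is impossible. Thus $V_\eta$ drops by at least one, while the other summand of $V$ does not increase. ■

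*Theorem 1:* For a connected graph, the uniform quantizer and $\varepsilon\in(0,1/2]$, every initial state satisfies $\mathbb E\{k_1\}\le\Phi\,V(\mathbf x[0])$. In particular, $k_1$ is almost surely finite. Furthermore, for any box as in Definition 2,

$$\Phi\le t_c(\varepsilon)\le\frac{\nu(x_{\max}-x_{\min}+1)\,\Phi}{\varepsilon}.\tag{8}$$

*Proof:* Fix $x_{ave}$ and use induction on $m=V(\mathbf x[0])$. If $\mathbf x[0]$ is steady, which includes the case $m=0$, then $k_1=0$. Otherwise, take $i,j$ from Lemma 2. The time $T_{ij}$ is a stopping time for the independent sequence of edges. Restarting the algorithm at that time and applying the induction hypothesis gives

$$\mathbb E\{k_1\}\le\mathbb E\{T_{ij}\}+(m-1)\Phi\le m\Phi.$$

*Upper bound.* Let $\mathbf x$ lie in the box, and let $c=(x_{\min}+x_{\max})/2$. Definition (4) gives $|w|-1/2\le|x-\eta|/\varepsilon$. Hence

$$\varepsilon V(\mathbf x)\le\sum_i\big(|x_i-\eta_1|+|x_i-\eta_2|\big)\le\nu+2\sum_i|x_i-x_{ave}|.$$

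By the Cauchy–Schwarz inequality, and because the average minimizes the sum of squared deviations,

$$\sum_i|x_i-x_{ave}|\le\Big(\nu\sum_i(x_i-c)^2\Big)^{1/2}\le\frac{\nu(x_{\max}-x_{\min})}{2}.$$

The upper bound in (8) follows.

*Lower bound.* The box contains a non-steady state. As in the first paragraph of the proof of Lemma 2, there is therefore a threshold $\eta$ such that $x_{\min}\le\eta<x_{\max}$ and some point of $[x_{\min},x_{\max}]$ is far from $\eta$. Choose three numbers in this interval as follows:

$$(u,v,z)=\begin{cases}\big(\eta,\ \eta+\varepsilon,\ \min\{x_{\max},\eta+1\}\big)&\text{if }x_{\max}>\eta+\varepsilon,\\ \big(x_{\max},\ x_{\max}-\varepsilon,\ \eta-\varepsilon\big)&\text{otherwise.}\end{cases}$$

In both cases, $z$ is far, $u$ and $z$ are on opposite sides of $\eta$, and

$$q(z)=q(v),\qquad v-u=\varepsilon\big(q(v)-q(u)\big).\tag{9}$$

Given $i\neq j$, start with $u$ on vertex $i$, $z$ on vertex $j$, and $v$ on all other vertices. By (9), an update between $u$ and $v$ swaps these values, and an update not involving $u$ changes nothing. Thus, before time $T_{ij}$, the value $u$ travels with the token and $z$ stays on $j$.

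No such state is steady. The value $z$ excludes $\mathcal S_o(\eta)$, and every other steady set has all its coordinates on a single side of $\eta$. Hence $k_1\ge T_{ij}$, and maximizing over $i\ne j$ gives $t_c(\varepsilon)\ge\Phi$. ■

*Remark 1:* The following observations show that (8) implies Theorem 2 of [10], with its original definitions.

- In [10], the steady sets are intersected with $\mathbf x[0]+\varepsilon\mathbb Z^\nu$ and with a bounding box whose endpoints are integers. The trajectory never leaves either set. For the box, a value that rises by $\varepsilon d$, with $d\geq1$, had quantized value at most $x_{\max}-d$. It therefore ends at most at $x_{\max}-d+1/2+d/2\le x_{\max}$. The lower endpoint is treated in the same way.
- If $x_{ave}$ is a threshold, [10] sets $\eta_1=\eta_2=x_{ave}$. Under either convention, the steady states with this average are exactly those in $\mathcal S_o(x_{ave})$.
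- The distance $d_\varepsilon(\cdot,\mathcal S_o(\eta))$ of [10] is $V_\eta$. There, $\Phi$ is defined as the largest expected time of the first decrease of $V_{1/2}$ when $\varepsilon=1/2$ and the state is a permutation of $(0.25,0.75,\dots,0.75,1.25)$. The triple $(u,v,z)=(0.25,0.75,1.25)$ satisfies (9). So $V_{1/2}=1$ until time $T_{ij}$, when all values become $0.75$ and $V_{1/2}=0$. The two definitions of $\Phi$ therefore coincide.

It remains to express $\Phi$ through the Laplacian. Let $|\cdot|_\infty$ and $|\cdot|_2$ denote the induced matrix norms.

*Theorem 2:* Under the assumptions of Theorem 1, each $P_{\sim j}$ is positive definite, and

$$\Phi=\max_j\big|(P_{\sim j})^{-1}\big|_\infty.\tag{10}$$

Moreover, with $\Lambda:=\max_j 1/\lambda_{\min}\{P_{\sim j}\}$,

$$\Lambda\le t_c(\varepsilon)\le\frac{\nu\sqrt{\nu-1}\,(x_{\max}-x_{\min}+1)}{\varepsilon}\,\Lambda.\tag{11}$$

*Proof:* The matrix $Q=I-P_{\sim j}$ has nonnegative entries, and the row of $Q^k$ indexed by $i$ sums to $\Pr\{T_{ij}>k\}$. Hence $\sum_{k\ge0}Q^k$ converges to $(P_{\sim j})^{-1}$, a nonnegative matrix with row sums $\mathbb E\{T_{ij}\}$. This proves (10).

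The matrix $P_{\sim j}$ is invertible and is a principal submatrix of a Laplacian, so it is positive definite. Every symmetric matrix $M$ of order $\nu-1$ satisfies $|M|_2\le|M|_\infty\le\sqrt{\nu-1}\,|M|_2$. Taking $M=(P_{\sim j})^{-1}$ gives $\Lambda\le\Phi\le\sqrt{\nu-1}\,\Lambda$, and (11) follows from (8). ■

Equation (10) is Theorem 3 of [10]. The bounds (11) imply Theorem 4 of [10], whose lower bound is smaller by a factor of $\sqrt{\nu-1}$.

### A. Special graphs

Assume that all edges have the same probability $p$. On the complete graph, $p=2/(\nu(\nu-1))$ and $T_{ij}$ is geometric with parameter $p$. Hence $\Phi=\nu(\nu-1)/2$.

On the path, $p=1/(\nu-1)$. The expected time $h_m$ for the token to pass from $m$ to $m+1$ satisfies $ph_m=1+ph_{m-1}$, with $h_0=0$. Thus $h_m=m/p$ and $\Phi=h_1+\dots+h_{\nu-1}=\nu(\nu-1)^2/2$. Substituting these values in (8) recovers Corollaries 2 and 3 of [10].

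## IV. NUMERICAL EXAMPLE

Take the path on three vertices, with $\varepsilon=0.3$ and $\mathbf x[0]=(0.4,0.7,1.7)$. Then $\eta_1=0.5$. Vertex $3$ is far from this threshold and vertex $1$ is on the opposite side, so the token starts at vertex $1$. Drawing the edges $\{1,2\}$ and $\{2,3\}$ gives the following trajectory.

| $k$ | $\mathbf x[k]$ | $(r_1,r_2,r_3)$ | $(s_1,s_2,s_3)$ | $V_{0.5}$ | token |
|---|---|---|---|---|---|
| 0 | $(0.4,0.7,1.7)$ | $(0,0,2)$ | $(-\frac12,\frac12,\frac32)$ | 3 | 1 |
| 1 | $(0.7,0.4,1.7)$ | $(0,0,2)$ | $(\frac12,-\frac12,\frac32)$ | 3 | 2 |
| 2 | $(0.7,1.0,1.1)$ | $(1,1,1)$ | $(\frac12,\frac12,\frac12)$ | 2 | 3 |

The first update preserves $V_{0.5}$, and the negative sign moves with the token. In the second update, $r_3=2$ is added to $s_2=-1/2$, and this cancellation lowers $V_{0.5}$. The resulting state lies in $\mathcal S_o$.

## V. CONCLUSIONS

The convergence-time bounds of Lavaei and Murray, for the uniform quantizer and $\varepsilon\in(0,1/2]$, have been derived from the identity (7) and the triangle inequality. As long as the Lyapunov function is constant, a far vertex keeps its side while the opposite side is carried by a random walk. The waiting time for a decrease is therefore at most a hitting time, which explains why the principal submatrices of the Laplacian appear. The argument also yields almost sure convergence for this quantizer. The nonuniform quantizers considered in [9] are not treated here.
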